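# Optimal Rates for Bayesian Recovery of the Mixing Distribution in Location-Scale Mixtures of Stable Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study recovery of the joint distribution of location and scale from a sample of a univariate mixture of symmetric stable densities of index $r$. The mixing distribution is an arbitrary probability measure on a fixed compact rectangle, with scales bounded away from zero. We show that it is identifiable if and only if $r$ is irrational, and we determine the minimax Wasserstein risk, up to constants, for every $r$. The risk depends on the rational approximations of $r$ and has order $(\log n)^{-1/2}$ for almost every $r$. Under positivity and tail conditions on the prior, a Dirichlet process posterior attains the minimax rate at every irrational index, without knowing that index. It also recovers the index and each mixed moment at rate $n^{-1/2}e^{O(\sqrt{\log n})}$. When location and scale are independent, the minimax rate is $\log\log n/\log n$ for almost every $r$, and a product of two Dirichlet processes attains it.

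## 1 Introduction

Suppose that we observe independent copies $X_1,\dots,X_n$ of $X=\Theta+\Sigma Z$, where $Z$ has a kernel density $K$ and is independent of the latent pair $(\Theta,\Sigma)\sim P$. Scricciolo [14] asked how the choice of $K$ affects a Dirichlet process mixture. She obtained a nearly parametric rate for the density of $X$ when $K$ is symmetric stable and $P$ is a product measure with light tails. In that result, as in the Gaussian result of Ghosal and van der Vaart [6], the rate is $n^{-1/2}$ up to a logarithmic factor, so the kernel matters little. Mixtures are also fitted in order to learn $P$, and here we show that for this purpose the kernel is decisive.

Identifiability is classical when only the location or only the scale is mixed (Teicher [15]), and it holds for finite mixtures of symmetric stable laws (Holzmann, Munk and Gneiting [9]). Wasserstein rates for location mixtures with known scale were obtained in [4, 5, 12, 13, 16], among others. Bariletto, Le, Rinaldo and Ho [1] recently treated infinite mixtures with one unknown scale shared by all components. When both parameters are mixed, a bivariate distribution has to be recovered from a univariate one. For the Gaussian kernel the heat equation prevents this; see the account of work by Le et al. in [17]. Nguyen and Nguyen [11] restore identifiability by restricting the support, for instance to a compact set whose projection on the scale axis has empty interior. We know of no earlier rate of recovery for an unrestricted location-scale mixing distribution on a rectangle.

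We solve this problem for symmetric stable kernels. With $\langle x\rangle$ the distance from $x$ to the nearest integer, the minimax Wasserstein risk over all $P$ on a compact rectangle in $\mathbb R\times(0,\infty)$ has exact order

$$
\rho_n(r):=\max\left\{\frac1{\sqrt{\log n}},\ \max_{q\ge1}\frac1q\min\Big(1,\frac{\ell_q(r)}{\log n}\Big)\right\},\qquad \ell_q(r):=\log\frac1{\langle qr\rangle}\in(0,\infty],
$$

where $q$ runs over the integers. As $n\to\infty$, this tends to $0$ at irrational $r$ and to $1/q$ at a reduced fraction $p/q$. At irrational indices, Dirichlet process posteriors attain the rate under mild conditions on the prior, even if the index is unknown. For almost every index we also find the optimal rate for compactly supported product measures, and show that the prior of [14] attains it.

The starting point is that Lemma 1 of [14] matches the moments of $\Theta$ and of $\Sigma^r$. The mixed moment of order $(j,k)$ of these variables multiplies $t^{j+rk}$ in the characteristic function of $X$, and the exponents $j+rk$ are distinct exactly when $r$ is irrational. Separating them is a small divisor problem. Coman and Poletsky [3] solved a related problem for polynomials on the complex curve $\{(e^z,e^{rz}):|z|\le1\}$. We borrow their way of bounding products of small divisors, and their polynomials $(z^p-w^q)^k$. We have to deal with infinite series on a real arc ending at the branch point $t=0$, where the typical cost of degree $m$ is $e^{Cm^2}$ rather than their $e^{Cm^2\log m}$.

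Section 2 contains the results and their proofs. Auxiliary lemmas are proved in the Appendix.

## 2 Main Results

Let $K_r$ be the density with Fourier transform $e^{-|t|^r}$, $0<r\le2$. For a probability measure $P$ on $\mathbb R\times(0,\infty)$, the mixture density and its characteristic function are

$$
f_{P,r}(x):=\int\frac1\sigma K_r\Big(\frac{x-\theta}\sigma\Big)\,\mathrm dP(\theta,\sigma),\qquad \Phi_{P,r}(t)=\int e^{it\theta-|\sigma t|^r}\,\mathrm dP(\theta,\sigma).
$$

The *mixed moments* are $\mu_{jk}(P,r):=\int\theta^j\sigma^{rk}\,\mathrm dP$. If $P$ has bounded support, then

$$
\Phi_{P,r}(t)=\sum_{j,k\ge0}\frac{i^j(-1)^k}{j!\,k!}\,\mu_{jk}(P,r)\,t^{j+rk},\qquad t\ge0. \tag{1}
$$

Fix $r_*\in(0,1]$ and $\Omega:=[-a,a]\times[\sigma_-,\sigma_+]$, where $a>0$ and $0<\sigma_-<\sigma_+<\infty$. All indices lie in $[r_*,2]$. Let $\mathscr P$ be the set of probability measures on $\Omega$, and $\mathscr P^\otimes$ the subset of product measures. Let $W_1$ be the Wasserstein distance for the cost $|\theta-\theta'|+|\sigma-\sigma'|$, and $\|\cdot\|$ the norm of $L^2(0,1)$. We set

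$$
L:=\log n,\qquad T_n:=L^{2/r_*},\qquad b:=4+3/r_*.
$$

Throughout, $n$ is large enough. Constants, including the threshold for $n$, may depend on $\Omega$ and $r_*$, but never on the mixing distributions. In Theorem 1 and Lemmas 1–4 and 5(a) they do not depend on $r$. Elsewhere they may depend on the true index and on the prior.

The Bayesian results use the following assumptions.

(A) The base measure $\alpha$ is finite, dominates a positive multiple of Lebesgue measure on $\Omega$, and satisfies $\int e^{(|\theta|+\sigma)^\delta}\,\mathrm d\alpha<\infty$ for some $\delta>0$.

(B) Under the prior $\Pi$, the index $r\in[r_*,2]$ is independent of $P$. At the true index $r_0$, we have $\Pi(|r-r_0|\le\eta)\gtrsim\eta$ as $\eta\to0$.

*Remark 1* A positive continuous density with stretched exponential tails satisfies (A) for every $\Omega$. The uniform prior on $r$ satisfies (B) for every $r_0$. Thus neither $\Omega$ nor $r_0$ has to be known. A point mass at $r_0$ also satisfies (B).

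We use one probabilistic inequality repeatedly. The empirical characteristic function $\hat\Phi_n$ of a sample from any law with characteristic function $\Phi$ satisfies $\mathbb E\|\hat\Phi_n-\Phi\|\le n^{-1/2}$. By the bounded differences inequality,

$$
\mathbb P(\|\hat\Phi_n-\Phi\|>\varepsilon)\le e^{-n\varepsilon^2/8},\qquad\varepsilon\ge2n^{-1/2}. \tag{2}
$$

We begin with the minimax risk for known index,
$$R_n(r):=\inf_{\hat P}\sup_{P\in\mathscr P}\mathbb E_{P,r}W_1(\hat P,P).$$

**Theorem 1** *Uniformly in $r\in[r_*,2]$, we have $R_n(r)\asymp\rho_n(r)$. Moreover:*

*(i) The map $P\mapsto f_{P,r}$ is injective on $\mathscr P$ if and only if $r$ is irrational, and the same holds on $\mathscr P^\otimes$. If $r=p/q$ in lowest terms, then $\lim_nR_n(r)\asymp1/q$.*

*(ii) For fixed $r$, the risk has order $(\log n)^{-1/2}$ if and only if $\ell_q(r)=O(q^2)$. This covers almost every $r$ and every algebraic irrational.*

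*(iii) For every sequence $\delta_n\to0$ there is an irrational $r$ with $R_n(r)>\delta_n$ infinitely often.*

*Proof* *Upper bound.* Let $\hat P$ minimize $\|\hat\Phi_n-\Phi_{P,r}\|$, to within $1/n$, over a countable dense subset of $\mathscr P$. If $P_0$ is the truth, (2) gives $\|\Phi_{\hat P,r}-\Phi_{P_0,r}\|\le n^{-1/3}$ with probability at least $1-1/n$. On this event, Lemma 5(a) gives $W_1(\hat P,P_0)\lesssim\rho_n(r)$, provided $\rho_n(r)\le c_1$. If $\rho_n(r)>c_1$, the bound holds because $\Omega$ is bounded.

*Lower bound.* Write $|Q|$ for the sum of the absolute values of the coefficients of a polynomial $Q$. We construct a real polynomial $Q(z,w)\neq0$ with $Q(0,0)=0$, of degree at most $N\lesssim1/\rho_n(r)\le\sqrt L$ in each variable, such that

$$
\sup_{0\le t\le T_n}|Q(-it,t^r)|\le n^{-2b+o(1)}|Q|. \tag{3}
$$

Lemmas 2 and 1 then give $P,P'\in\mathscr P$ with $W_1(P,P')\gtrsim\rho_n(r)$ and $\|f_{P,r}-f_{P',r}\|_1\lesssim n^{-3}$. The two-point inequality yields $R_n(r)\gtrsim\rho_n(r)$.

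Suppose first that $\rho_n(r)=L^{-1/2}$. Let $m:=\lceil\sqrt{2bL}\rceil$ and $D:=m^2-1$. For $6m\le j<7m$ and $0\le k<m$, put $\lambda_{jk}:=2j+rk\in[12m,16m]$. Since there are $D+1$ such pairs, we can choose real $v_{jk}$ with $\sum|v_{jk}|=1$ and $\sum v_{jk}\lambda_{jk}^l=0$ for $0\le l<D$. Taylor's formula for $e^{-(\lambda-12m)y}$ gives

$$
\Big|\sum v_{jk}e^{-\lambda_{jk}y}\Big|\le e^{-12my}\frac{(4my)^D}{D!}\le3^{-D},\qquad y\ge0.
$$

Take $Q:=\sum v_{jk}T_n^{-\lambda_{jk}}(-z^2)^jw^k$ and $N:=14m$. Substituting $t=T_ne^{-y}$ shows that the left side of (3) is at most $3^{-D}$. Also $|Q|\ge T_n^{-16m}=n^{-o(1)}$, so (3) holds.

Otherwise $\rho_n(r)=q^{-1}\min(1,\ell_q/L)>L^{-1/2}$ for some $q$. Then $\ell_q>\sqrt L$, so the integer $p$ nearest to $qr$ satisfies $1\le p\le2q$. Take

$$
k:=\max\{1,\lceil2bL/\ell_q\rceil\},\qquad Q:=\big((-z^2)^p-w^{2q}\big)^k,\qquad N:=4qk\lesssim1/\rho_n(r).
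$$

By the mean value theorem in the exponent, $|t^{2p}-t^{2qr}|\le2e^{-\ell_q}T_n^{4q+1}$ on $[0,T_n]$. Since $k\ell_q\ge2bL$, $|Q|\ge1$ and $N\lesssim\sqrt L$, (3) holds again.

*Part (i).* If $r$ is irrational, then $\rho_n(r)\to0$, and consistent estimation implies injectivity. If $r=p/q$ in lowest terms, then $\rho_n(r)\to1/q$. To see that injectivity fails, put $s=\sigma^r$. Let $\psi_1$ and $\psi_2$ be the probability densities proportional to $(a^2-\theta^2)_+^{4p+1}$ and $[(s-\sigma_-^r)(\sigma_+^r-s)]_+^{4q+1}$. The derivatives $\psi_1^{(4p)}$ and $\psi_2^{(4q)}$ integrate to zero and are nonnegative near the endpoints. Hence, for small $\eta>0$,

$$
(\psi_1+\eta\psi_1^{(4p)})\otimes\psi_2\qquad\text{and}\qquad\psi_1\otimes(\psi_2+\eta\psi_2^{(4q)})
$$

are distinct probability densities in $(\theta,s)$. Integration by parts shows that they multiply the characteristic function associated with $\psi_1\otimes\psi_2$ by $1+\eta t^{4p}$ and $1+\eta|t|^{4qr}$, respectively. These factors are equal.

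*Part (ii).* Sufficiency follows from $\min(1,x)\le\sqrt x$. For necessity we may assume that $r$ is irrational. Taking $n=\lfloor e^{\ell_q}\rfloor$ gives $\rho_n(r)\sqrt L\gtrsim\sqrt{\ell_q}/q$. Finally, $\ell_q=O(\log q)$ for almost every $r$ by the Borel–Cantelli lemma, and for algebraic irrationals by Liouville's theorem.

*Part (iii).* Let $c$ be the constant in the lower bound. Each $\rho_n$ is continuous, so for every $n_1$ the set $\bigcup_{n\ge n_1}\{r:c\rho_n(r)>\delta_n\}$ is open. It contains every rational in $[r_*,2]$. By Baire's theorem, the intersection of these sets contains an irrational. ∎

*Remark 2* At a given sample size, only fractions with small denominators matter. Indeed, $\rho_n(r)>L^{-1/2}$ requires $\langle qr\rangle<e^{-q\sqrt L}$ for some $q<\sqrt L$. Such indices form a set of Lebesgue measure $O(e^{-\sqrt L})$. The Cauchy and Gaussian kernels, for which $q=1$, have the largest value of $\rho_n$.

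The next theorem shows that the posterior adapts to the index, whatever its Diophantine type.

**Theorem 2** *Let $r_0$ be irrational, let $P$ have the Dirichlet process prior $D_\alpha$, and assume (A) and (B). There is a constant $C$ such that*

$$
\sup_{P_0\in\mathscr P}\mathbb E_{P_0,r_0}\,\Pi\Big(W_1(P,P_0)>C\rho_n(r_0)\ \text{ or }\ |r-r_0|>n^{-1/2}e^{C\sqrt{\log n}}\ \Big|\ X_1,\dots,X_n\Big)\le\frac2n.
$$

*For each fixed $(j,k)$, the same bound holds, with a suitable $C_{jk}$, for the event*
$$|\mu_{jk}(P,r)-\mu_{jk}(P_0,r_0)|>n^{-1/2}e^{C_{jk}\sqrt{\log n}}.$$

*Proof* We combine Le Cam's posterior inequality (see [7]) with a test built from a concentrated estimator, as in Giné and Nickl [8]. Let $\Phi_0:=\Phi_{P_0,r_0}$ and
$$\mathscr U:=\{(P,r):\|f_{P,r}-f_{P_0,r_0}\|_1\le n^{-2}\}.$$
By Lemma 7, $\Pi(\mathscr U)\ge\exp(-L^{B_0})$ for some $B_0>1$. Fix $B>\max(B_0,B_0/\delta)$, and put $A:=L^B$, $\varepsilon_n:=n^{-1/2}L^{B_0}$,

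$$
\Omega_A:=[-A,A]\times(0,A],\qquad \mathscr S_n:=\Big\{P:\int_{\Omega_A^c}e^{(|\theta|+\sigma)^\delta/2}\,\mathrm dP\le\frac1n\Big\}.
$$

The prior mean of $P$ is proportional to $\alpha$, so Markov's inequality gives $\Pi(\mathscr S_n^c)\lesssim ne^{-A^\delta/2}$.

Let $\mathscr B:=\{\|\Phi_{P,r}-\Phi_0\|>2\varepsilon_n\}\cup\{P\notin\mathscr S_n\}$ and $\phi_n:=I\{\|\hat\Phi_n-\Phi_0\|>\varepsilon_n\}$. Consider the marginal law of the sample when the parameter is drawn from $\Pi(\cdot\mid\mathscr U)$. It is within $1/n$ of the true law in total variation. Its density is at most $1/\Pi(\mathscr U)$ times the marginal density under $\Pi$. Therefore, using (2),

$$
\begin{aligned}
\mathbb E_{P_0,r_0}\Pi(\mathscr B\mid X_1,\dots,X_n)&\le\mathbb E_{P_0,r_0}\phi_n+\frac1n+\frac1{\Pi(\mathscr U)}\int_{\mathscr B}\mathbb E_{P,r}(1-\phi_n)\,\mathrm d\Pi\\
&\le e^{-L^{2B_0}/8}+\frac1n+e^{L^{B_0}}\Big(e^{-L^{2B_0}/8}+\Pi(\mathscr S_n^c)\Big)\le\frac2n.
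\end{aligned}
$$

Now take $(P,r)\notin\mathscr B$, and let $\tilde P$ be $P$ conditioned on $\Omega_A$. Since $P\in\mathscr S_n$, both $W_1(P,\tilde P)$ and the difference between any fixed mixed moment of $P$ and of $\tilde P$ are $O(L^C/n)$. Also,
$$\|\Phi_{\tilde P,r}-\Phi_0\|\le2\varepsilon_n+2/n\le n^{-1/2}L^B.$$
Lemma 6 gives the assertions on the index and the moments, together with $\|\Phi_{\tilde P,r_0}-\Phi_0\|\le n^{-1/3}$. Since $\rho_n(r_0)\to0$, Lemma 5(a) gives $W_1(\tilde P,P_0)\lesssim\rho_n(r_0)$. ∎

Thus features such as the covariance of $\Theta$ and $\Sigma^r$ are learned at rate $n^{-1/2+o(1)}$. For almost every index, the factor $e^{C\sqrt{\log n}}$ in the rate for the moments is necessary, apart from the value of $C$. In particular, it cannot be replaced by a power of $\log n$.

**Proposition 1** *Let $\ell_q(r)=O(q^2)$ and $(j_0,k_0)\ne(0,0)$. There is $c>0$ such that*

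$$
\liminf_{n\to\infty}\ \inf_{\hat\mu}\ \sup_{P\in\mathscr P}\ \mathbb P_{P,r}\Big(|\hat\mu-\mu_{j_0k_0}(P,r)|\ge n^{-1/2}e^{c\sqrt{\log n}}\Big)\ge\frac12.
$$

*Proof* We use the standard contour representation of Müntz polynomials; see [2]. With $c_0$ from Lemma 3(b), let $M:=\lfloor c_0/\rho_n(r)\rfloor\asymp\sqrt L$. Let $\mathscr N$ consist of the numbers $j+rk$ with $j_0\le j\le M$, $k_0\le k\le M$ and $j-j_0$ even. Its least element is $\lambda:=j_0+rk_0$. Let $\mathscr N'$ be $\mathscr N$ without its four smallest elements. As $r<2$, we can fix $\kappa$ with $r/2<\kappa<\min(1,r)$. Define

$$
S(\zeta):=\frac{\prod_{\nu\in\mathscr N'}(\zeta+\nu-2\kappa)}{\prod_{\nu\in\mathscr N}(\zeta-\nu)},\qquad g(t):=\sum_{\nu\in\mathscr N}c_\nu t^\nu,\qquad c_\nu:=\operatorname{Res}_\nu S.
$$

For $0<t\le1$ we have $g(t)=-(2\pi i)^{-1}\int_{\Re\zeta=\kappa}t^\zeta S(\zeta)\,\mathrm d\zeta$. On this line $|\zeta+\nu-2\kappa|=|\zeta-\nu|$, so $|S(\zeta)|\lesssim(1+|\zeta|)^{-4}$. Hence

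$$
|g^{(l)}(t)|\lesssim t^{\kappa-l},\qquad 0<t\le1,\quad l=0,1,2. \tag{4}
$$

Since $\sum_{\nu\in\mathscr N'}1/\nu\gtrsim M$, we also have
$$|c_\lambda|\gtrsim\prod_{\nu\in\mathscr N'}\Big(1+\frac{2(\lambda-\kappa)}\nu\Big)\ge e^{cM}.$$
Lemma 3(b) gives $|c_\nu|\le\sqrt{2\nu+1}\,n^{1/24}$ for all $\nu\in\mathscr N$.

By the parity restriction, there is a real polynomial $Q$, of degree at most $M$ in each variable, with $Q(-it,t^r)=(-i)^{j_0}g(t/T_n)$. Let $\psi$ be the function in the proof of Lemma 2, with $N=M$, normalized to be a probability density. Put $u:=Q(\partial_\theta,\partial_s)\psi$. Then $\int u=0$, and Bernstein's inequality gives $\|u\|_1\le n^{1/24+o(1)}$.

Let $\tau:=n^{-1/2}/L$. Adding the same nonnegative measure to $\tau u^+$ and $\tau u^-$ produces $P,P'\in\mathscr P$. By (5) below,

$$
h(t):=\Phi_{P,r}(t)-\Phi_{P',r}(t)=\tau(-i)^{j_0}g(t/T_n)\,\Phi_{\psi,r}(t),\qquad t\ge0.
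$$

Comparing the coefficients of $t^\lambda$ with (1) shows that the values of $\mu_{j_0k_0}$ at $P$ and $P'$ differ by at least $\tau|c_\lambda|T_n^{-\lambda}\ge2n^{-1/2}e^{c'\sqrt L}$.

We claim that $|h^{(l)}(t)|\lesssim\tau t^{\kappa-l}e^{-ct^r}$ for $t>0$ and $l\le2$. We have $|t^l\Phi_{\psi,r}^{(l)}(t)|\lesssim e^{-2ct^r}$ for a suitable $c$, so for $t\le T_n$ the claim follows from (4). For $t>T_n$, use $|x^lg^{(l)}(x)|\le nx^{3M}$ at $x=t/T_n$, together with $t^r\ge L^2x^r$.

In the inversion formula, integrate by parts once on $(0,\infty)$ and once more on $(1/|x|,\infty)$. This gives $|f_{P,r}(x)-f_{P',r}(x)|\lesssim\tau(1+|x|)^{-1-\kappa}$. The tail of the stable law gives $f_{P',r}(x)\gtrsim(1+|x|)^{-1-r}$. Because $2\kappa>r$, the $\chi^2$-divergence between the two densities is $O(\tau^2)=o(1/n)$. The two-point inequality concludes the proof. ∎

We turn to the model of [14], in which $P=F\otimes G$. Here
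$$W_1(F\otimes G,F_0\otimes G_0)=W_1(F,F_0)+W_1(G,G_0).$$

**Theorem 3** *Suppose that $\ell_q(r_0)=O(q\log q)$ as $q\to\infty$, which holds for almost every $r_0$. Then*

$$
\inf_{\hat P}\sup_{P\in\mathscr P^\otimes}\mathbb E_{P,r_0}W_1(\hat P,P)\asymp\frac{\log\log n}{\log n}.
$$

*Let $F\sim D_{\alpha_1}$ and $G\sim D_{\alpha_2}$ be independent, let $\alpha_1\otimes\alpha_2$ satisfy (A), and assume (B). Then the conclusions of Theorem 2 hold for $P=F\otimes G$, uniformly over $P_0\in\mathscr P^\otimes$, with $\rho_n(r_0)$ replaced by $\log\log n/\log n$.*

*Proof* For the upper bound and the posterior statement, repeat the proofs of Theorems 1 and 2 over $\mathscr P^\otimes$, using Lemma 5(b) in place of Lemma 5(a). This is legitimate because the prior mean of $P$ is proportional to $\alpha_1\otimes\alpha_2$, conditioning on $\Omega_A$ preserves product measures, and Lemma 7 covers this prior.

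For the lower bound, write $r=r_0$ and note that $r\ne1$. Let $N:=\lceil C_1L/\log L\rceil$, with $C_1$ large. By Lemma 1, it suffices to find two product measures at distance $\gtrsim1/N$ whose mixtures have characteristic functions within $n^{-b}$ of each other.

If $r>1$, Lemma 2 with $Q=z^N$ gives $F\otimes G$ and $F'\otimes G$, where $F$ and $F'$ have the same moments of order less than $N$. Fix $\gamma\in(1/r,1)$. For $0\le t\le L^\gamma$, the characteristic functions differ by at most $2(at)^N/N!\le n^{-b}$. For larger $t$, both are bounded by $e^{-cL^{\gamma r}}=o(n^{-b})$.

If $r<1$, Lemma 2 with $Q=w^N$ gives $G,G'$ with $W_1(G,G')\gtrsim1/N$ and $\int\sigma^{rk}\,\mathrm d(G-G')=0$ for $k<N$. Let $F$ be the law of the sum of $N_1:=\lceil(b+1)L\rceil$ independent uniform variables on $[-a/N_1,a/N_1]$. The characteristic functions associated with $F\otimes G$ and $F\otimes G'$ differ by at most $2(N_1/(at))^{N_1}\le n^{-b}$ when $t\ge eN_1/a$. For smaller $t\geq0$, they differ by at most $2(\sigma_+t)^{rN}/N!\le2(CL^r/N)^N\le n^{-b}$. ∎

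*Remark 3* Base measures satisfying assumption (B) and condition (5) of [14], with finite exponents, meet the requirements of Theorem 3.

*Remark 4* In [14], exponential tails of the mixing distribution are needed for an approximation argument. For recovery of $P$ they mark an actual threshold. If $r$ is irrational, $P$ is identifiable among the measures with $\int e^{c(|\theta|+\sigma^r)}\,\mathrm dP<\infty$ for some $c>0$. Indeed, (1) then converges absolutely near $0$ and determines all the mixed moments, which determine $P$.

For any $r$ and any $\gamma\in(0,1)$, identifiability fails among measures on $\mathbb R\times[\sigma_-,\sigma_+]$ with $\int e^{|\theta|^\gamma}\,\mathrm dP<\infty$. Take $\gamma'\in(\gamma,1)$ and a real even function $\chi\ne0$ of Gevrey order $1/\gamma'$, supported in $1\le|t|\le2$. The inverse Fourier transforms $h_\pm$ of $\chi(t)e^{|\sigma_\pm t|^r}$ are real, integrate to zero, and are $O(e^{-c|\theta|^{\gamma'}})$. The normalized positive and negative parts of $h_+\otimes\delta_{\sigma_+}-h_-\otimes\delta_{\sigma_-}$ give the same mixture.

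*Remark 5* Student's $t$ kernels behave differently. For every $\nu>0$, the function $\sigma^\nu((x-\theta)^2+\sigma^2)^{-(\nu+1)/2}$ is annihilated by $\partial_\theta^2+\partial_\sigma^2+(1-\nu)\sigma^{-1}\partial_\sigma$. Applying the adjoint operator to a suitable test function on $\Omega$ gives a nonzero signed measure whose mixture vanishes. So $P\in\mathscr P$ is not identifiable for any number of degrees of freedom.

## Appendix

The first two lemmas serve to construct mixtures that cannot be told apart.

**Lemma 1** *If $P,P'\in\mathscr P$ and $|\Phi_{P,r}-\Phi_{P',r'}|\le n^{-b}$ on $[0,T_n]$, then $\|f_{P,r}-f_{P',r'}\|_1\lesssim n^{-3}$.*

*Proof* For $|t|\ge T_n$, both characteristic functions are bounded by $e^{-c|t|^{r_*}}$, and $T_n^{r_*}=L^2$. Fourier inversion gives $\|f_{P,r}-f_{P',r'}\|_\infty\lesssim T_nn^{-b}$. The truncation inequality for characteristic functions, applied to the kernels, shows that each mixture has mass $\lesssim x^{-r_*}$ outside $[-x,x]$. Take $x=n^{3/r_*}$. ∎

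**Lemma 2** *Let $Q\ne0$ be a real polynomial of degree at most $N$ in each variable, with $Q(0,0)=0$. There are $P,P'\in\mathscr P$ such that $W_1(P,P')\gtrsim1/N$ and*

$$
|\Phi_{P,r}(t)-\Phi_{P',r}(t)|\le C^N|Q(-it,t^r)|/|Q|,\qquad t\ge0.
$$

*If $Q=z^N$, they are product measures with the same scale marginal, and their moments of $\theta$ of order less than $N$ agree. If $Q=w^N$, the same holds with the roles of $\theta$ and $\sigma^r$ exchanged.*

*Proof* We work in the coordinates $(\theta,s)$, $s=\sigma^r$. This change of variables is bi-Lipschitz on $\Omega$, uniformly in $r$, and maps $\Omega$ onto a rectangle with sides $l_1,l_2\asymp1$. On this rectangle put

$$
\psi(\theta,s):=\sin^{2N}\frac{\pi(\theta+a)}{l_1}\ \sin^{2N}\frac{\pi(s-\sigma_-^r)}{l_2},\qquad u:=Q(\partial_\theta,\partial_s)\psi.
$$

Integration by parts produces no boundary terms, so

$$
\int e^{it\theta-st^r}u=Q(-it,t^r)\int e^{it\theta-st^r}\psi. \tag{5}
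$$

In particular $\int u=0$.

The function $u$ is a trigonometric polynomial of degree at most $N$ in each variable, with periods $l_1,l_2$. For $0\le j,k\le N$, its Fourier coefficient of index $(j,k)$ has modulus at least $16^{-N}|Q(2\pi ij/l_1,2\pi ik/l_2)|$. The $j$th Lagrange polynomial for the nodes $0,\dots,N$ has coefficients whose absolute values sum to at most $(N+1)\binom Nj$. Interpolating in both variables gives $|Q|\le C^N\|u\|_1$.

Let $P$ and $P'$ have densities $2u^+/\|u\|_1$ and $2u^-/\|u\|_1$. The bound on the characteristic functions follows from (5). The statements about $z^N$ and $w^N$ follow from the product form of $u$ and integration by parts.

Finally, let $\varphi$ be the convolution of $\operatorname{sign}u$, in both variables, with the de la Vallée Poussin kernel that reproduces degree $N$. Then $\int\varphi u=\|u\|_1$, $\|\varphi\|_\infty\le9$, and $\varphi$ has degree at most $2N$ in each variable. By Bernstein's inequality $\varphi$ is $CN$-Lipschitz. Since $\int\varphi\,\mathrm d(P-P')=2$, we get $W_1(P,P')\gtrsim1/N$. ∎

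The next lemma extracts coefficients from a series such as (1). For a finite set $\mathscr N\subset[0,\infty)$ and $\lambda\in\mathscr N$, define

$$
\Delta(\lambda,\mathscr N):=\sqrt{2\lambda+1}\prod_{\nu\in\mathscr N\setminus\{\lambda\}}\frac{\lambda+\nu+1}{|\lambda-\nu|}.
$$

By the classical formula used to prove Müntz's theorem [2, Sect. 4.2], $1/\Delta(\lambda,\mathscr N)$ is the distance in $L^2(0,1)$ from $t^\lambda$ to the span of $\{t^\nu:\nu\in\mathscr N\setminus\{\lambda\}\}$. Part (b) adapts Lemmas 2.4 and 2.5 of [3].

**Lemma 3** *(a) Let $A\ge1$, $\omega>0$ and $0<\varepsilon<1$. Suppose that $\|g\|_{L^2(0,1/A)}\le\varepsilon$ and $|g(t)-\sum_{\nu\in\mathscr N}c_\nu t^\nu|\le15(At)^\omega$ on $[0,1/A]$. Then*

$$
|c_\lambda|\le16\,\varepsilon\,(A\varepsilon^{-1/\omega})^{\lambda+1/2}\,\Delta(\lambda,\mathscr N),\qquad\lambda\in\mathscr N.
$$

*(b) There is $c_0\in(0,1)$ with the following property. If $1\le M\le c_0/\rho_n(r)$, the numbers $j+rk$, $0\le j,k\le M$, are distinct, and their set $\mathscr N_M$ satisfies $\Delta(\lambda,\mathscr N_M)\le n^{1/24}$ for all $\lambda\in\mathscr N_M$.*

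*Proof* (a) With $T:=\varepsilon^{1/\omega}/A\le1$,

$$
\frac{|c_\lambda|T^\lambda}{\Delta(\lambda,\mathscr N)}\le\Big\|\sum_{\nu\in\mathscr N}c_\nu T^\nu t^\nu\Big\|\le T^{-1/2}\varepsilon+15\varepsilon\le16\,T^{-1/2}\varepsilon.
$$

(b) Write $\rho=\rho_n(r)$. For $q\le M$ we have $\min(1,\ell_q/L)\le q\rho<1$. Hence $\ell_q\le q\rho L<\infty$, which gives distinctness.

Suppose that $q,q'\le M$ and that $|qr-p|$ and $|q'r-p'|$ are both less than $1/(2M)$. Then $|pq'-p'q|<1$, so $p/q=p'/q'$. Thus all $q\le M$ with $\langle qr\rangle<1/(2M)$ are multiples of a single reduced denominator $q_*$, and they satisfy $\ell_q\le\ell_{q_*}\le q_*\rho L$. There are at most $M/q_*$ of them, so

$$
\sum_{q\le M}\ell_q\le M\log(2M)+M\rho L\le M\log(2M)+c_0L. \tag{6}
$$

Consider an arithmetic progression $\nu_0,\dots,\nu_M$ in $[0,3M]$ with step at least $r_*$, and a point $\lambda\in[0,3M]$. The distances $|\lambda-\nu_l|$, arranged as $d_0\le\dots\le d_M$, satisfy $d_l\ge lr_*/2$. As $M!\ge(M/e)^M$,

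$$
\prod_{l:\,\nu_l\ne\lambda}\frac{\lambda+\nu_l+1}{|\lambda-\nu_l|}\le\begin{cases}C^M/d_0,&d_0>0,\\ C^M,&d_0=0.\end{cases} \tag{7}
$$

For $\lambda=j+rk$, apply (7) to each row $\{j'+rk':0\le j'\le M\}$. In that row $d_0\ge\langle(k-k')r\rangle$. Using (6) and $M^2\le c_0^2L$,

$$
\log\Delta(\lambda,\mathscr N_M)\le CM^2+2\sum_{q\le M}\ell_q\le(C'c_0^2+2c_0)L.
$$

This is at most $L/24$ for small $c_0$. ∎

We pass from moments to $W_1$ by polynomial approximation, as in Kong and Valiant [10] and Wu and Yang [16]. The constant must not depend on the support of $P$.

**Lemma 4** *Let $P_0\in\mathscr P$, let $P$ have bounded support, and let $m\ge1/r_*$ be an integer. If $|\mu_{jk}(P,r)-\mu_{jk}(P_0,r)|\le16^{-m}$ whenever $j+k\le2m$, then $W_1(P,P_0)\lesssim1/m$.*

*Proof* Let $\bar P,\bar P_0$ be the laws of $y:=(\theta,\sigma^r)/(4\max\{1,a,\sigma_+^2\})$, and write $|y|$ for the maximum norm. Their moments of total order at most $2m$ differ by at most $16^{-m}$. Since $|y|\le1/4$ under $\bar P_0$,

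$$
\int|y|^{2m}\,\mathrm d\bar P\le\int(y_1^{2m}+y_2^{2m})\,\mathrm d\bar P\le4\cdot16^{-m}. \tag{8}
$$

Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. By Jackson's theorem, some polynomial $Q$ of degree at most $m$ in each variable satisfies $|\varphi(y)-Q(y)|\lesssim1/m$ on $[-1,1]^2$. Its Chebyshev coefficients are bounded. The coefficients of the $j$th Chebyshev polynomial have absolute sum at most $3^j$, so $|Q|\lesssim9^m$. Hence $|\varphi(y)-Q(y)|\lesssim1/m+9^m|y|^{2m}$ on $\mathbb R^2$. By duality and (8),
$$W_1(\bar P,\bar P_0)\lesssim1/m+(9/16)^m.$$

If $(\theta',\sigma')\in\Omega$, treating the cases $y_2\le1$ and $y_2>1$ separately gives
$$|\theta-\theta'|+|\sigma-\sigma'|\lesssim|y-y'|+|y|^{2m}.$$
Integrate this against an optimal coupling of $\bar P$ and $\bar P_0$, and use (8). ∎

In the next two lemmas, $B\ge1$ is fixed, $A:=L^B$, $P_0\in\mathscr P$, and $P$ is a probability measure on $\Omega_A=[-A,A]\times(0,A]$. Constants may depend on $B$. For such measures $|\mu_{jk}|\le A^{j+rk}$. So, on $[0,1/A]$, the terms of (1) with $\max(j,k)>M$ have absolute sum at most $e^2(At)^{r_*M}$. Since $2e^2<15$, Lemma 3(a) applies with $\omega=r_*M$ to the difference of two such series, truncated at $j,k\le M$.

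**Lemma 5** *Suppose that $\|\Phi_{P,r}-\Phi_{P_0,r}\|\le n^{-1/3}$.*

*(a) There is $c_1>0$ such that $W_1(P,P_0)\lesssim\rho_n(r)$ whenever $\rho_n(r)\le c_1$.*

*(b) If $P$ and $P_0$ are product measures and $\ell_q(r)=O(q\log q)$, then $W_1(P,P_0)\lesssim(\log L)/L$.*

*Proof* (a) Let $M:=\lfloor c_0/\rho_n(r)\rfloor\le\sqrt L$, $\omega:=r_*M$ and $m:=\lfloor\omega/10\rfloor$. For small $c_1$ we have $m\ge1/r_*$ and $m\asymp1/\rho_n(r)$. If $j+k\le2m$, then $\lambda=j+rk$ belongs to $\mathscr N_M$ and $\lambda+1/2\le5m\le\omega/2$. Lemma 3 with $\varepsilon=n^{-1/3}$ gives

$$
|\mu_{jk}(P,r)-\mu_{jk}(P_0,r)|\le16\,(2m)!\,A^Mn^{-1/6+1/24}\le n^{-1/12}\le16^{-m}.
$$

Apply Lemma 4.

(b) Let $M:=\lfloor c_2L/\log L\rfloor$, with $c_2$ to be chosen, and define $\omega$ and $m$ from $M$ as in (a). Put $A_1:=5^{1/r_*}A$. On power series in two variables, use the submultiplicative norm
$$\Big\|\sum c_{jk}z^jw^k\Big\|_*:=\sum|c_{jk}|A_1^{-j-rk}.$$
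The series $H(z,w):=\int e^{iz\theta-w\sigma^r}\,\mathrm dP$ satisfies $\|H-1\|_*\le e^{2/5}-1<1/2$. Hence $U:=\log H$ is a power series with $\|U\|_*\le\log2$. It has no mixed terms, because $P$ is a product measure. Define $H_0$ and $U_0$ from $P_0$ in the same way.

The logarithm is 2-Lipschitz on the disc $|\zeta-1|\le1/2$. So $g(t):=(U-U_0)(t,t^r)$ has norm at most $2n^{-1/3}$ in $L^2(0,1/A_1)$. We apply Lemma 3(a) with $A_1$ in place of $A$ and
$$\mathscr N:=\{0,1,\dots,M\}\cup\{0,r,\dots,Mr\}.$$
A nonzero point of either progression is at distance at least $\min_{q\le M}\langle qr\rangle\ge e^{-CM\log M}$ from the other. Thus (7) gives $\Delta(\lambda,\mathscr N)\le L^{CM}$. It follows that the coefficients of $U-U_0$ of total degree at most $2m$ are bounded by $n^{-1/6}L^{C'M}$.

Now $H-H_0=(U-U_0)V$, where $V:=\int_0^1e^{xU+(1-x)U_0}\,\mathrm dx$ has $\|V\|_*\le2$. Therefore, for $j+k\le2m$,

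$$
|\mu_{jk}(P,r)-\mu_{jk}(P_0,r)|\le2\,(2m)!\,A_1^{4m}n^{-1/6}L^{C'M}\le n^{-1/6}L^{C''M},
$$

where $C''$ does not depend on $c_2$. For small $c_2$ this is at most $n^{-1/12}\le16^{-m}$. Apply Lemma 4. ∎

**Lemma 6** *Let $r_0$ be irrational, and suppose that $\|\Phi_{P,r}-\Phi_{P_0,r_0}\|\le n^{-1/2}L^B$. Then*

$$
|r-r_0|+\|\Phi_{P,r_0}-\Phi_{P_0,r_0}\|\le n^{-1/2}e^{C\sqrt L}.
$$

*For each fixed $(j,k)$, also $|\mu_{jk}(P,r)-\mu_{jk}(P_0,r_0)|\le n^{-1/2}e^{C_{jk}\sqrt L}$.*

*Proof* Let $g:=\Re(\Phi_{P,r}-\Phi_{P_0,r_0})$. For $0\le t\le1$,

$$
g(t)\ge ct^{r_0}-A^2t^2-\int\sigma^r\,\mathrm dP.
$$

Since $r_0<2$, we may put $t_n:=(c/(2A^2))^{1/(2-r_0)}$. On $[t_n/2,t_n]$ the first two terms sum to at least $ct^{r_0}/2$. Both this bound and the length of the interval exceed a fixed negative power of $L$. The bound on $\|g\|$ therefore forces

$$
\int\sigma^r\,\mathrm dP\ge L^{-C}. \tag{9}
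$$

We apply Lemma 3(a) twice, with $M:=\lceil\sqrt L\rceil$, $\omega:=r_*M$, some $\varepsilon\ge n^{-1/2}$, and a bounded $\lambda$. In this setting $(A\varepsilon^{-1/\omega})^{\lambda+1/2}\le e^{C\sqrt L}$. An exponent $\nu\ge2\lambda+1$ contributes a factor at most $e^{(4\lambda+2)/\nu}$ to $\Delta$. For any index in $[r_*,2]$, the reciprocals of the nonzero exponents with $j,k\le M$ sum to at most $4M/r_*$. So these factors have product at most $e^{C\sqrt L}$, and only a bounded number of other factors remain.

First suppose that $r\ne r_0$, and apply the lemma to $g$ with $\lambda:=\min(r,r_0)$. Only even $j$ occur in $g$. Apart from the two terms with $(j,k)=(0,1)$, every term has exponent $0$ or at least $\min(2,2\lambda)$. Such an exponent is at distance at least $\min(r_*,2-r_0)$ from $\lambda$. By (9), the coefficient of $t^\lambda$ has modulus at least $L^{-C}$. Consequently

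$$
L^{-C}\le n^{-1/2}e^{C\sqrt L}/|r-r_0|,
$$

which bounds $|r-r_0|$. Next, $\partial_re^{-x^r}$ is bounded uniformly in $x>0$ and $r\in[r_*,2]$. Hence $\|\Phi_{P,r}-\Phi_{P,r_0}\|\lesssim|r-r_0|$, and the first assertion follows.

Now apply the lemma to $\Phi_{P,r_0}-\Phi_{P_0,r_0}$ with $\lambda=j+r_0k$. As $r_0$ is irrational, the exponents are distinct, and the remaining factors of $\Delta$ are bounded in terms of $j$, $k$ and $r_0$. This gives the stated bound for $|\mu_{jk}(P,r_0)-\mu_{jk}(P_0,r_0)|$. Finally, $|\mu_{jk}(P,r)-\mu_{jk}(P,r_0)|\le L^C|r-r_0|$, because $P$ is carried by $\Omega_A$. ∎

The last lemma follows the moment matching method of [6, 14].

**Lemma 7** *For the prior of Theorem 2 and $P_0\in\mathscr P$, or the prior of Theorem 3 and $P_0\in\mathscr P^\otimes$, there is a constant $B_0>1$ such that*
$$\Pi(\|f_{P,r}-f_{P_0,r_0}\|_1\le n^{-2})\ge\exp(-L^{B_0}).$$

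*Proof* Let $J:=\lceil C_2T_n^2\rceil$. By Carathéodory's theorem, some $P_1\in\mathscr P$ with at most $(J+1)^2$ atoms has $\mu_{jk}(P_1,r_0)=\mu_{jk}(P_0,r_0)$ for $j,k\le J$. For $0\le t\le T_n$ and $(\theta,\sigma)\in\Omega$, the number $it\theta-(\sigma t)^{r_0}$ has nonpositive real part and modulus at most $CT_n^2$. For large $C_2$, Taylor's formula gives

$$
|\Phi_{P_1,r_0}(t)-\Phi_{P_0,r_0}(t)|\le2(CT_n^2)^J/J!\le2e^{-J}.
$$

Put $\eta:=n^{-b-1}$ and divide $\Omega$ into $\lceil1/\eta\rceil^2$ congruent rectangles. Let $E_1,\dots,E_I$ be those charged by $P_1$, let $E_0$ be the rest of the half-plane, and put $p_l:=P_1(E_l)$. By (A), $\eta^2\lesssim\alpha(E_l)\lesssim1$ for $0\le l\le I$.

Write $P(E_l)=Y_l/\sum_{l'}Y_{l'}$, with independent gamma variables $Y_l$ of shapes $\alpha(E_l)$. Each gamma density exceeds a fixed power of $\eta$ on $[\eta/2,2]$. Together with (B), this shows that the event

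$$
|r-r_0|\le\eta,\qquad p_l+\eta/2\le Y_l\le p_l+\eta\quad(0\le l\le I)
$$

has prior probability at least $\eta^{C(I+2)}\ge\exp(-L^{B_0})$.

On this event $\sum_l|P(E_l)-p_l|\le2(I+1)\eta$. In particular $P(\Omega^c)\lesssim I\eta$. If $P_\Omega$ denotes $P$ conditioned on $\Omega$, then on $[0,T_n]$

$$
|\Phi_{P_\Omega,r}-\Phi_{P_0,r_0}|\le C(I+T_n)\eta+2e^{-J}\le n^{-b}.
$$

Lemma 1 gives $\|f_{P,r}-f_{P_0,r_0}\|_1\le C(I\eta+n^{-3})\le n^{-2}$.

For the product prior, match the moments of $F_0$ and $G_0$ separately, partition the two sides of $\Omega$, and impose the gamma event on each of the two independent Dirichlet processes. The estimates are unchanged. ∎

## References

1. Bariletto, N., Le, D., Rinaldo, A., Ho, N.: Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845 (2026)
2. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer, New York (1995)
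3. Coman, D., Poletsky, E.A.: Polynomial estimates, exponential curves and Diophantine approximation. arXiv:1009.4408 (2010)
4. Dedecker, J., Michel, B.: Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. J. Multivar. Anal. **122**, 278–291 (2013)
5. Gao, F., van der Vaart, A.W.: Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. Electron. J. Stat. **10**, 608–627 (2016)
6. Ghosal, S., van der Vaart, A.W.: Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. Ann. Stat. **29**, 1233–1263 (2001)
7. Ghosal, S., van der Vaart, A.W.: Fundamentals of Nonparametric Bayesian Inference. Cambridge University Press, Cambridge (2017)
8. Giné, E., Nickl, R.: Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. Ann. Stat. **39**, 2883–2911 (2011)
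9. Holzmann, H., Munk, A., Gneiting, T.: Identifiability of finite mixtures of elliptical distributions. Scand. J. Stat. **33**, 753–763 (2006)
10. Kong, W., Valiant, G.: Spectrum estimation from samples. Ann. Stat. **45**, 2218–2247 (2017)
11. Nguyen, N.N., Nguyen, X.: Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836 (2026)
12. Nguyen, X.: Convergence of latent mixing measures in finite and infinite mixture models. Ann. Stat. **41**, 370–400 (2013)
13. Rousseau, J., Scricciolo, C.: Wasserstein convergence in Bayesian and frequentist deconvolution models. Ann. Stat. **52**, 1691–1715 (2024)
14. Scricciolo, C.: Rates for Bayesian estimation of location-scale mixtures of super-smooth densities. In: Alleva, G., Giommi, A. (eds.) Topics in Theoretical and Applied Statistics. Springer (2016). doi:10.1007/978-3-319-27274-0_5
15. Teicher, H.: Identifiability of mixtures. Ann. Math. Stat. **32**, 244–248 (1961)
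16. Wu, Y., Yang, P.: Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Stat. **48**, 1981–2007 (2020)
17. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. Preprint, arXiv:2612.46005
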